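# Category, Measure, Partial Algorithms: A Non-Duality Theorem and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds and Smith showed that, on the recursive functions, effective measure, effective category and certain types of learnability satisfy the same set-theoretic statements. We ask whether this remains so for partial recursive martingales, Banach-Mazur strategies and predictors, which are required to halt only along the functions of the set in question.

It does not. Suppose that each function in a set lies in at least $m$ of $n$ small sets. For partial category and partial prediction, $\lfloor n/m\rfloor$ small sets always suffice to cover it. For partial measure, $n-m+1$ can be necessary. More generally, the exact bounds are the matching number and the transversal number of a hypergraph. Hence no mapping, effective or not, translates partial measure into partial category, even if small sets may be split into a bounded number of pieces. We also find the exact bounds for martingales with prescribed exponential growth rates. These interpolate between the two laws.

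## 1 Introduction

Two notions of smallness can disagree about which sets are small and still obey the same laws. Measure and category are the classical example. By the theorem of Sierpiński and Erdős, the Continuum Hypothesis yields a permutation of the reals that exchanges them (see [Oxt71]). Under this hypothesis, telling the two apart requires extra structure, such as measurability [Oxt71] or addition [Bar00].

Let $\mathcal R$ be the set of $\{0,1\}$ valued recursive functions. Call two families $I,J$ of subsets of $\mathcal R$ *dual* if some permutation $F$ of $\mathcal R$ satisfies $E\in I\iff F(E)\in J$ for all $E$. Freivalds and Smith brought inductive inference into the picture. The following is an instance of their result.

**Theorem 1 (Triality [FS02])** *The sets of effective measure 0, the effectively meager sets, and the sets $EX$-identifiable by finite teams form pairwise dual families.*

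Here martingales and strategies are understood to be total, as in the definition of category in [FS02]. However, the proofs of Corollaries 3 and 4 of that paper are phrased with partial recursive martingales and strategies. Partial martingales are standard in algorithmic randomness [AS98, Nie09], as are partial predictors in inductive inference [CS83]. So it is natural to ask whether triality extends to the partial notions.

The proof in [FS02] does not extend, because it needs closure under unions. This alone does not settle the question, since all three notions lose that property together. We show that they lose it to different degrees. In its simplest form, our result is that the assertion

> if $A\cup B$, $B\cup C$ and $A\cup C$ are small, then $A\cup B\cup C$ is small

is true for partial category and partial prediction, and false for partial measure.

Theorem 6 gives the exact worst-case number of small sets needed to cover any combination of small sets formed by finite unions and intersections. Theorem 7 deduces that even approximate duality is impossible. Triality returns if arbitrary finite unions are allowed (Theorem 11), but then the number of pieces cannot be controlled. Theorem 12 shows how the law for measure turns into the law for category as the given martingales are required to win faster.

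The closest earlier results concern learning. The Non-Union Theorem is due to Bārzdiņš [Bar74] and the Blums [BB75]. Its witnesses also show that the partial notions are not closed under unions, and we do not claim that fact as new. The bound $\lfloor n/m\rfloor$ for $EX$ and $BC$ is due to Pitt and Smith [Pit89, PS88], and our Lemma 2 adapts their counting idea. The displayed assertion was proved for $EX$ in [AFK+92], and related laws appear in [AFSS01]. For martingales, Bienvenu, Delle Rose and Steifer [BDS22] showed that a probabilistic gambler can win on a sequence that defeats all partial recursive gamblers. We know of no earlier exact covering bounds for partial martingales.

## 2 Technical Preliminaries

We write $[n]$ for $\{1,\dots,n\}$ and identify functions with binary sequences. The empty string is $\lambda$, the prefix of $f$ of length $N$ is $f|N$, and $\sqsubseteq$ is the prefix relation. Logarithms are binary. A partial function on strings is *alive on $f$* if it is defined on every prefix of $f$.

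A *martingale* is a partial recursive function $d$ from strings to nonnegative rationals, with $d(\lambda)=1$ and with domain closed under prefixes. If either of $d(\sigma0)$, $d(\sigma1)$ is defined, then both are, and their sum is $2d(\sigma)$. By induction, whenever $d(\sigma)$ is defined,

$$\sum_{|\beta|=w,\ d(\sigma\beta)\text{ defined}} d(\sigma\beta)\le 2^w d(\sigma). \tag{1}$$

The martingale *succeeds* on $f$ if it is alive on $f$ and $d(f|N)\to\infty$. Requiring only unbounded capital gives the same small sets. Indeed, one can replace $d$ by $\sum_{q\ge1}2^{-q}d^{(q)}$, where $d^{(q)}$ follows $d$ until its capital is at least $2^q$ and then stops betting. If $d$ is alive on $f$, its *loss rate* on $f$ is

$$\limsup_{N\to\infty}\frac{N-\log d(f|N)}{N}.$$

A loss rate below 1 implies success.

A *strategy* is a partial recursive function $h$ on strings with $\sigma\sqsubseteq h(\sigma)$ whenever $h(\sigma)$ is defined. A *hit* of $h$ on a function or string $f$ is a string $\sigma$ with $h(\sigma)\sqsubseteq f$. A *predictor* is a partial recursive function that guesses the next bit from the preceding ones.

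**Definition 1** *Let $E\subseteq\mathcal R$.*

1. *$E\in\mathcal N$ (partial measure 0) if some martingale succeeds on every $f\in E$.*
2. *$E\in\mathcal M$ (partially meager) if some strategy is alive and has only finitely many hits on every $f\in E$.*
3. *$E\in NV'$ (partially predictable) if some predictor is alive and makes only finitely many errors on every $f\in E$.*

Item 2 is Mehlhorn's definition [Meh73] with totality relaxed in the same way as in items 1 and 3. His form asks for a uniform sequence $h_0,h_1,\dots$, now all alive on each $f\in E$, such that on each $f\in E$ some $h_k$ has no hits. Given such a sequence, follow on $\sigma$ the first $h_k$ with $k\le|\sigma|$ that has no hits on $\sigma$, or $h_0$ if there is none. Conversely, given $h$, form for each string $\xi$ the strategy that appends $1-\xi(|\sigma|)$ when $|\sigma|<|\xi|$ and follows $h$ otherwise.

A predictor can be viewed as the strategy that appends the opposite of its prediction. It also yields a martingale, which stakes half its capital on each prediction. Hence $NV'\subseteq\mathcal M\cap\mathcal N$.

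**Definition 2** *For a family $J$ of subsets of $\mathcal R$, let $\operatorname{cov}_J(E)$ be the least number of members of $J$ that cover $E$. A* hypergraph *is a nonempty family $\mathcal F$ of nonempty subsets of $[n]$. Put*

$$\mathcal F[X_1,\dots,X_n]=\bigcup_{P\in\mathcal F}\ \bigcap_{i\in P}X_i .$$

The *matching number* $\nu(\mathcal F)$ is the largest number of pairwise disjoint members of $\mathcal F$. The *transversal number* $\tau(\mathcal F)$ is the least size of a set meeting every member. We write $\mathcal F|D$ for the family of members contained in $D$. Both numbers are 0 for the empty family.

For the hypergraph of all $m$-element subsets of $[n]$, we have $\nu=\lfloor n/m\rfloor$ and $\tau=n-m+1$. We say that $J$ *obeys Pitt's law* if $\operatorname{cov}_J(E)\le\lfloor n/m\rfloor$ whenever every element of $E$ lies in at least $m$ sets from a list of $n$ members of $J$.

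## 3 The Non-Duality Theorem

We begin with two lemmas that settle category and prediction together.

**Lemma 2** *Let $J$ be $\mathcal M$ or $NV'$. If $X_1,\dots,X_n\in J$, then $\operatorname{cov}_J(\mathcal F[X_1,\dots,X_n])\le\nu(\mathcal F)$.*

Proof: Let the strategy $h_i$ witness $X_i\in J$, viewing predictors as strategies. We may assume that its domain is closed under prefixes.

For $1\le j\le\nu(\mathcal F)$, define $H_j(\sigma)$ as follows. Run all the computations $h_i(\sigma)$ until the set $W$ of indices that have halted contains $j$ pairwise disjoint members of $\mathcal F$. Choose $i\in W$ for which $h_i$ has the fewest hits on $\sigma$, and output $h_i(\sigma)$. If the $h_i$ are predictors, so is $H_j$.

Suppose $P\in\mathcal F$ and $f\in X_i$ for all $i\in P$. Let $D\supseteq P$ be the set of indices alive on $f$, and let $j=\nu(\mathcal F|D)$. Then $H_j$ is alive on $f$. For all sufficiently long $\sigma\sqsubseteq f$ we have $W\subseteq D$. Then $W$ meets $P$, since otherwise $D$ would contain $j+1$ disjoint members of $\mathcal F$.

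Hence the number of hits on $\sigma$ of the chosen strategy is bounded independently of $\sigma$. It follows that a strategy with infinitely many hits on $f$ is chosen only finitely often. So $H_j$ has only finitely many hits on $f$. ☒

**Lemma 3** *There are sets $Y_1,Y_2,\ldots\in NV'$ such that $\operatorname{cov}_{\mathcal M}(Y_1\cup\dots\cup Y_{k+1})>k$ for every $k$.*

Proof: Our functions begin with a header $0^c1$, where $c$ codes a list of strategies $h_1,\dots,h_k$. The predictors will consult these strategies under a rule that lets each strategy block at most one predictor.

Fix a pairing function with positive values. A proper extension of the header is a *request for $(a,j)$*, where $a\ge1$ and $j\in[k]$, if it ends in $1\,0^{\langle a,j\rangle}1$. Define two notions by recursion on $|\sigma|$:

- $h_j$ is *free at $\sigma$* if $h_j(\xi)$ halts within $|\sigma|$ steps for every proper prefix $\xi$ of $\sigma$ that is a call of $h_j$.
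- $\sigma$ is a *call of $h_j$ by $a$* if it is a request for $(a,j)$ and $h_j$ is free at $\sigma$.

Both notions are decidable. Along any string, each $h_j$ has at most one divergent call.

Let $\sigma_0$ extend the header and let $Q\subseteq[k]$. The process $\Pi(a,\sigma_0,Q)$ starts with $\sigma_0$ and performs the following steps for the indices $j\in Q$ in cyclic order.

1. Append 1's until the string ends in $11$ and $h_j$ is free at it.
2. Append $0^{\langle a,j\rangle}1$. No request intervenes, so the resulting string $\sigma$ is a call of $h_j$ by $a$.
3. Extend $\sigma$ to $h_j(\sigma)$.

If $Q$ is empty, the process appends 1's forever. Let $Y_a$ consist of those infinite outputs of processes $\Pi(a,\sigma_0,Q)$, with any header, along which all calls by $a$ halt.

To predict $Y_a$, output 0 until the header is complete. After that, on input $\sigma$, wait for all calls by $a$ among the prefixes of $\sigma$ to halt. Their values suffice to run any $\Pi(a,\sigma_0,Q)$ with this header until its output contradicts $\sigma$ or becomes longer than $\sigma$. Predict according to the first pair $(\sigma_0,Q)$, in a fixed enumeration, whose output extends $\sigma$. Such a pair exists, for example $(\sigma,\emptyset)$. On $f\in Y_a$ this predictor is alive, and each error after the header eliminates a pair that precedes a correct one. Thus $Y_a\in NV'$.

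Now let $h_1,\dots,h_k$ be given. Choose an extension $\sigma_0$ of their header with the largest possible number of divergent calls among its prefixes. This number is at most $k$, so some $a\le k+1$ makes none of these calls. Let $Q$ be the set of $j$ for which $h_j$ has no divergent call along $\sigma_0$.

No extension of $\sigma_0$ has a further divergent call. Appending 1's creates at most one new request, so step 1 of $\Pi(a,\sigma_0,Q)$ always terminates, and so does step 3. The process therefore outputs some $f\in Y_a$. If $j\in Q$, then $h_j$ has infinitely many hits on $f$. If $j\notin Q$, then $h_j$ is not alive on $f$. ☒

The rule in Lemma 2 ignores the slowest computations. This is harmless because a successful strategy is right at almost every step. Successful martingales, on the other hand, can take turns, so that the slow ones are always the ones making a profit. The next definition measures how far this can be exploited. Only $\rho=1$ is needed in this section. The other values are used in Section 6.

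**Definition 3** *Let $\mathcal F$ be a hypergraph on $[n]$ and let $0<\rho\le1$. Let $\mathcal F_0$ contain all subsets of $[n]$. Put $D\subseteq[n]$ into $\mathcal F_{j+1}$ if there are $P\in\mathcal F|D$ and a probability distribution on $\{W\in\mathcal F_j:W\subseteq D\}$ such that*

$$\Pr[i\in W]<\rho\quad\text{for every }i\in P.$$

*Let $\kappa_\rho(\mathcal F)$ be the largest $j$ with $[n]\in\mathcal F_j$.*

Each $\mathcal F_j$ is closed under supersets. Each member of $\mathcal F_{j+1}$ properly contains a member of $\mathcal F_j$, so the families decrease and $\kappa_\rho(\mathcal F)\le n$. Taking $W=\emptyset$ shows that $\mathcal F_1$ consists of the sets containing a member of $\mathcal F$.

**Lemma 4**

1. *$\kappa_1(\mathcal F)=\tau(\mathcal F)$.*
2. *If $\rho\le1/n$, then $\kappa_\rho(\mathcal F)=\nu(\mathcal F)$, and each distribution in Definition 3 can be concentrated on $D-P$.*
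3. *If $\mathcal F$ consists of all $m$-element subsets of $[n]$, then $\kappa_\rho(\mathcal F)=1+\lfloor(n-m)/b\rfloor$, where $b=1+\lfloor(1-\rho)m\rfloor$.*

Proof: For $\rho=1$, we have $D\in\mathcal F_{j+1}$ iff some $P\in\mathcal F|D$ satisfies $D-\{i\}\in\mathcal F_j$ for all $i\in P$. For every $P\in\mathcal F|D$,

$$\tau(\mathcal F|D)=1+\min_{i\in P}\tau(\mathcal F|(D-\{i\})).$$

By induction, $D\in\mathcal F_j$ iff $\tau(\mathcal F|D)\ge j$.

For $\rho\le1/n$, the expected size of $W\cap P$ is less than 1, so some $W$ misses $P$. Thus $D\in\mathcal F_{j+1}$ iff $D-P\in\mathcal F_j$ for some $P\in\mathcal F|D$. This gives item 2.

In item 3, the expected size of $P-W$ exceeds $(1-\rho)m$, so some $W$ omits at least $b$ elements of $D$. Conversely, deleting from $D$ a uniformly random $b$-element subset of $P$ retains each $i\in P$ with probability $1-b/m<\rho$. By induction on $j\ge1$, we get $D\in\mathcal F_j$ iff $|D|\ge m+(j-1)b$. ☒

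The main construction uses two familiar ideas from the study of partial martingales (see [Nie09, Chapter 7]). One is to steer an opponent to a string where it diverges. The other is to record information about divergence in the sequence itself.

**Lemma 5** *There are martingales $d_1,d_2,\dots$ with the following property. Let $\mathcal F$ be a hypergraph on $[n]$ and let $0\le k<\kappa_\rho(\mathcal F)$. Then there is $\rho'\in[0,\rho)$ such that, for every rational $\theta\in(0,1]$ and all martingales $e_1,\dots,e_k$, there are $f\in\mathcal R$ and $P\in\mathcal F$ satisfying:*

1. *each $d_i$ with $i\in P$ is alive on $f$ and has loss rate at most $\rho'\theta$;*
2. *each $e_j$ that is alive on $f$ has loss rate at least $\theta$; and*
3. *if $\theta=1$, then no $e_j$ succeeds on $f$.*

*If $\rho\le1/n$, one can take $\rho'=0$.*

Proof: A *plan* consists of numbers $n$ and $k$, a rational $\theta\in(0,1]$, programs for $k$ opponents $e_1,\dots,e_k$, and a nonempty finite list $\Lambda(u,D)$ of subsets of $D$ for each $0\le u\le k$ and $D\subseteq[n]$. Any programs for partial functions from strings to rationals are allowed, so plans can be effectively numbered.

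*The format.* A sequence is read as a header $0^c1$ naming a plan, followed by rounds $r=1,2,\dots$. Round $r$ has three consecutive fields:

- a *signal field* of length $k+r$;
- a *public field* of length $r^2-\lceil\theta r^2\rceil$;
- a *secret field* of length $\lceil\theta r^2\rceil$.

The first $k$ strings of length $k+r$ are the signals "discard $1$," …, "discard $k$." All other strings of that length are *neutral*. The proportion of signals is at most $2^{-r-1}$.

A reader keeps two sets, initially $Q=[k]$ and $D=[n]$. If the signal field of a round $r>1$ says "discard $j$" with $j\in Q$, the reader removes $j$ from $Q$ and replaces $D$ by $W_{r-1}$. In every round, after any such update, it lets $W_r$ be entry number $r$ of $\Lambda(k-|Q|,D)$, counting cyclically. This bookkeeping never runs an opponent.

Write $e_Q=\sum_{j\in Q}e_j$. If a secret field starts just after $\sigma$, let $\gamma(\sigma)$ be the first string $\beta$ of that field's length that minimizes $e_Q(\sigma\beta)$. This is defined exactly when all the values $e_j(\sigma\beta)$ with $j\in Q$ are defined.

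*The martingales.* The martingale $d_i$ does not bet on the header or on signal fields. In public fields it stakes everything on 0. In the secret field of round $r$, it does not bet unless $i\in D-W_r$. In that case it computes $\gamma(\sigma)$ and stakes everything on its successive bits. If this computation diverges, $d_i$ is undefined on all proper extensions of $\sigma$.

*The plan.* Let $\mathcal F$, $\rho$ and $k$ be given. For each $u\le k$ and $D\in\mathcal F_{k+1-u}$, choose a set $P(u,D)$ and a distribution as in Definition 3. The inequalities are strict, so the probabilities can be taken rational. Represent the distribution by a list $\Lambda(u,D)$ with repetitions. For the remaining pairs $(u,D)$, use the list $(\emptyset)$.

Let $\rho'<\rho$ be the largest of the finitely many probabilities $\Pr[i\in W]$ with $i\in P(u,D)$. By Lemma 4, we can arrange $\rho'=0$ when $\rho\le1/n$. The given $\theta$ and $e_1,\dots,e_k$ complete the plan.

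*The function.* Start $f$ with the header of this plan. Given the prefix $\xi$ before round $r$, continue as follows.

(a) If an index $j$ was marked in round $r-1$, write "discard $j$." Otherwise, write a neutral $\alpha$ for which $e_Q(\xi\alpha)$ is undefined, if there is one. If there is none, write the first neutral $\alpha$ minimizing $e_Q(\xi\alpha)$.

(b) Fill the public field with 0's. Call the resulting prefix $\sigma$.

(c) If $\gamma(\sigma)$ is defined, write it. Otherwise, choose $j\in Q$ and a content $\beta$ of the secret field such that $e_j(\sigma\beta)$ is undefined. Write $\beta$ and *mark* $j$.

A marked index is discarded in the next round, so there are at most $k$ marks. Since domains are closed under prefixes, a divergence in (a) produces a mark in (c). Hence, from some round on, all the values examined are defined and the construction is effective. Thus $f\in\mathcal R$.

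*The opponents.* Discarded opponents are not alive on $f$. Let $Q$ have its final value. By (1), in every sufficiently late round the signal field multiplies $e_Q$ by at most $(1-2^{-r-1})^{-1}$. Each public bit at most doubles $e_Q$, and the secret field as a whole does not increase it. The product of the signal factors converges. So there is a constant $C$ such that, at the ends of all sufficiently late rounds,

$$e_Q(f|N)\le C\,2^{z(N)},$$

where $z(N)$ counts the public bits of $f|N$. Now $z(N)/N\to1-\theta$, and $z(N)=0$ if $\theta=1$. This proves items 2 and 3.

*The winners.* After $u$ discards we have $D\in\mathcal F_{k+1-u}$, by the choice of the lists. Let $u$ and $D$ have their final values, put $P=P(u,D)$, and let $i\in P$.

The sets $D$ only decrease. If $\gamma(\sigma)$ was undefined in round $r$, then $D$ was replaced by $W_r$ in the next round. Hence $i\in W_r$, and $d_i$ did not attempt that computation. In every other round, $f$ follows $\gamma$. So $d_i$ is alive on $f$ and never loses a bet.

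It doubles its capital on every bit except those in the header, the signal fields, and the secret fields of rounds with $i\in W_r$. Eventually $W_r$ cycles through $\Lambda(u,D)$, and at most a fraction $\rho'$ of the entries contain $i$. The first $R$ rounds have $R^3/3+O(R^2)$ bits, of which $d_i$ skips at most $\rho'\theta R^3/3+O(R^2)$. One further round has only $O(R^2)$ bits. This proves item 1. ☒

**Theorem 6** *Let $\mathcal F$ be a hypergraph on $[n]$. The maximum of $\operatorname{cov}_J(\mathcal F[X_1,\dots,X_n])$ over all $X_1,\dots,X_n\in J$ is*

1. *$\nu(\mathcal F)$, if $J=\mathcal M$ or $J=NV'$; and*
2. *$\tau(\mathcal F)$, if $J=\mathcal N$.*

*In item 2, a single sequence $X_1,X_2,\dots$ attains the maximum for all hypergraphs.*

Proof: Lemma 2 gives the upper bound in item 1. For the lower bound, take pairwise disjoint $P_1,\dots,P_\nu\in\mathcal F$. Put $X_i=Y_a$ for $i\in P_a$, let the other $X_i$ be empty, and apply Lemma 3.

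In item 2, the sets $X_i$ indexed by a transversal always form a cover. For the lower bound, let $X_i$ be the set of recursive functions on which $d_i$ succeeds. Apply Lemma 5 with $\rho=\theta=1$ and $k=\tau(\mathcal F)-1$, as Lemma 4 permits. For any $k$ martingales, it gives a member of $\mathcal F[X_1,\dots,X_n]$ on which none succeeds. ☒

In particular, $\mathcal M$ and $NV'$ obey Pitt's law. We can now prove the main theorem. Its case $k=1$ excludes duality.

**Theorem 7 (Non-Duality)** *Let $J$ be closed under subsets and obey Pitt's law, for example $J=\mathcal M$ or $J=NV'$. There are no mapping $F:\mathcal R\to\mathcal R$ and integer $k\ge1$ such that, for every $E\subseteq\mathcal R$,*

1. *$E\in\mathcal N$ implies $\operatorname{cov}_J(F(E))\le k$; and*
2. *$F(E)\in J$ implies $\operatorname{cov}_{\mathcal N}(E)\le k$.*

Proof: Suppose $F$ and $k$ exist. Let $m=2k^2+1$ and $n=2m-1$. By Theorem 6 there are $X_1,\dots,X_n\in\mathcal N$ such that the set $E$ of functions lying in at least $m$ of them has $\operatorname{cov}_{\mathcal N}(E)=m$.

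Cover each $F(X_i)$ by $k$ members of $J$. Every element of $F(E)$ lies in at least $m$ of these $kn$ sets. By Pitt's law, at most $2k$ members of $J$ cover $F(E)$. By item 2, the preimage of each is covered by $k$ members of $\mathcal N$. Hence $m\le2k^2$, a contradiction. ☒

## 4 Other Identification Types

We next replace $NV'$ by the usual identification types. A machine $EX$-identifies $f$ if its conjectures converge to a program for $f$. It $BC$-identifies $f$ if almost all its conjectures are programs for $f$. We write $EX$ and $BC$ for the corresponding families of subsets of $\mathcal R$. The *smooth* types of [FS02] are, by definition, closed under finite unions.

**Theorem 8** [Pit89, PS88] *$EX$ and $BC$ obey Pitt's law.*

**Theorem 9** *Let $I$ be $EX$, $BC$, or a smooth identification type. Then no two of $\mathcal N$, $\mathcal M$ and $I$ are dual.*

Proof: By Theorem 6, neither $\mathcal N$ nor $\mathcal M$ is closed under unions, so neither is dual to a smooth type. By Theorems 7 and 8, $\mathcal N$ is not dual to $\mathcal M$, $EX$ or $BC$. It remains to separate $\mathcal M$ from $I\in\{EX,BC\}$. Consider the assertion:

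> There is a small set $Z$ such that, whenever $Z\cup X$ and $Z\cup Y$ are small, so is $Z\cup X\cup Y$.

For $\mathcal M$, take $Z$ to be the functions of finite support. A strategy alive on all of $Z$ is total. Two total strategies can be merged by following the one with fewer hits so far. So the assertion holds for $\mathcal M$.

Now let $Z\in I$, witnessed by a total machine $M$. Let $\pi(\sigma)$ be the output of program $M(\sigma)$ on argument $|\sigma|$. On each $f\in Z$, the function $\pi$ correctly predicts almost all bits.

If $\pi$ is undefined on all extensions of some $\sigma$, put $G(g)=\sigma g$. Otherwise, define $G$ on strings by $G(\lambda)=\lambda$ and $G(\xi a)=\sigma b$. Here $\sigma\sqsupseteq G(\xi)a$ is found by search so that $\pi(\sigma)$ is defined, and $b$ is a bit different from $\pi(\sigma)$. Extend $G$ to infinite sequences.

In either case, $G$ is an effective injection with an effective inverse. Its range is the set of paths through a recursive tree and is disjoint from $Z$. Therefore $Z\cup G(U)\in I$ iff $U\in I$. For the "if" direction, decode the input and use the machine for $U$ until the input leaves the tree, and then switch to $M$.

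By the Non-Union Theorem [Bar74], there are $U_0,U_1\in EX$ with $U_0\cup U_1\notin BC$. The sets $X=G(U_0)$ and $Y=G(U_1)$ refute the assertion for $Z$. ☒

Theorem 7 also holds for a more liberal version of category, in which the strategy need only be defined on *almost all* prefixes of each $f\in E$. Indeed, the bound of Lemma 2 remains valid. Let $H_j(\sigma)$ choose, among the unions $W$ of $j$ disjoint members of $\mathcal F$, one whose strategies have the fewest hits on $\sigma$ discovered within $|\sigma|$ steps. It outputs the first $h_i(\sigma)$ with $i\in W$ to halt.

Given $f$ and $P$ as in Lemma 2, let $D$ index the strategies with finitely many hits on $f$, and take $j=\nu(\mathcal F|D)$. Eventually $W\subseteq D$, so $W$ meets $P$. Hence $H_j$ is defined on almost all prefixes of $f$ and has finitely many hits.

## 5 Applications

For $EX$ and several of its variants, identifiability of some unions forces identifiability of larger ones [AFK+92, AFSS01]. Partial category has such a law. Partial measure has none.

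**Corollary 10**

1. *If all pairwise unions of $A_1,\dots,A_q$, where $q\ge2$, belong to $\mathcal M$, then so does their whole union. The same holds for $NV'$.*
2. *Let $\Delta$ be a family of subsets of $[q]$ that is closed under subsets and contains the singletons. There are $A_1,\dots,A_q\subseteq\mathcal R$ such that, for each nonempty $S\subseteq[q]$, the number $\operatorname{cov}_{\mathcal N}(\bigcup_{v\in S}A_v)$ equals the least number of members of $\Delta$ covering $S$. In particular, this union is in $\mathcal N$ iff $S\in\Delta$.*

Proof: For item 1, apply Lemma 2 to the sets $A_u\cup A_v$, indexed by pairs $\{u,v\}$. Let $P_v$ be the set of pairs containing $v$. Any two of the $P_v$ intersect, so they form a hypergraph with matching number 1.

For item 2, list $\Delta$ as $S_1,\dots,S_n$. Put $P_v=\{i:v\in S_i\}$ and $A_v=\bigcap_{i\in P_v}X_i$, using the sequence from Theorem 6. The transversals of $\{P_v:v\in S\}$ correspond exactly to the covers of $S$ by members of $\Delta$. ☒

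Taking $q=3$ and letting $\Delta$ consist of the proper subsets gives the separating assertion of the Introduction.

The method of Freivalds and Smith still applies if we stop counting pieces. Theorem 7 shows that, between $\mathcal N$ and either of the other two families, the next result cannot be made quantitative.

**Theorem 11** *For any $I,J\in\{\mathcal N,\mathcal M,NV'\}$ there is a permutation $F$ of $\mathcal R$ such that $\operatorname{cov}_I(E)$ is finite iff $\operatorname{cov}_J(F(E))$ is finite.*

Proof: We use Lemma 2 of [FS02]. Suppose an ideal on $\mathcal R$ contains the singletons and has a countable cofinal subfamily. Suppose also that the complement of each member contains an infinite member. The lemma then partitions $\mathcal R$ into infinitely many infinite blocks so that the ideal consists of the sets meeting finitely many blocks. Any two such ideals are dual, by matching their blocks.

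For the ideals generated by our three families, only the last hypothesis needs checking. Take finitely many martingales, or finitely many strategies with domains closed under prefixes. Choose $\sigma$ at which as many as possible are undefined. The rest are defined on all extensions of $\sigma$.

Extend each string $\sigma0^x1$ effectively to an infinite sequence. For martingales, always take a bit that does not increase the sum of the remaining ones. For strategies, repeatedly append a bit and apply each remaining strategy in turn. This gives an infinite, uniformly recursive set outside the given finite union. Identification by enumeration puts it in $NV'$, and hence in all three families. ☒

## 6 Extended Covering Theorem

For $0\le s<1$, let $\mathcal D_s$ consist of the sets $E\subseteq\mathcal R$ for which some martingale is alive with loss rate at most $s$ on every member. This is the partial recursive version of the growth condition that defines strong dimension [AHLM07]. We determine exactly how many martingales can be saved by accepting a larger loss rate.

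**Theorem 12** *Let $0\le s\le t<1$ and let $\mathcal F$ be a hypergraph on $[n]$. The maximum of $\operatorname{cov}_{\mathcal D_t}(\mathcal F[X_1,\dots,X_n])$ over all $X_1,\dots,X_n\in\mathcal D_s$ is $\nu(\mathcal F)$ if $s=0$, and $\kappa_{s/t}(\mathcal F)$ if $s>0$. In particular, for $s>0$ and the condition "at least $m$ of $n$," it is*

$$1+\left\lfloor\frac{n-m}{1+\lfloor(1-s/t)m\rfloor}\right\rfloor .$$

Proof: Put $\rho=s/t$ if $s>0$, and $\rho=1/n$ if $s=0$. By Lemma 4, it suffices to show that the maximum is $\kappa_\rho(\mathcal F)$.

For the lower bound, let $X_i$ be the set of recursive functions on which $d_i$ is alive with loss rate at most $s$. Apply Lemma 5 with $k=\kappa_\rho(\mathcal F)-1$. If $s>0$, then $\rho't<s$, so there is a rational $\theta\in(t,1]$ with $\rho'\theta\le s$. If $s=0$, take $\rho'=0$ and $\theta=1$. In both cases, no $k$ members of $\mathcal D_t$ form a cover.

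For the upper bound we use a separate mixture for each set of available martingales, an idea from prediction with specialist experts [FSSW97]. Let $c_i$ be a martingale witnessing $X_i\in\mathcal D_s$. Replacing it by $(1+c_i)/2$, we may assume it is positive. Put

$$p_i(\sigma,a)=\frac{c_i(\sigma a)}{2c_i(\sigma)}.$$

Fix $j$ with $1\le j\le\kappa_\rho(\mathcal F)$. At a string $\sigma$, run all computations $c_i(\sigma0)$ until the set of indices that have halted belongs to $\mathcal F_j$. Call this set $W(\sigma)$.

Suppose $W(\cdot)$ is defined on all proper prefixes of $\sigma$. For $i\in W\in\mathcal F_j$, let $q_{i,W}(\sigma)$ be the product of $p_i(\sigma|x,\sigma(x))$ over those $x<|\sigma|$ with $W(\sigma|x)=W$. Define

$$q_W(\sigma)=\frac1{|W|}\sum_{i\in W}q_{i,W}(\sigma),\qquad g_j(\sigma)=2^{|\sigma|}\prod_{W\in\mathcal F_j}q_W(\sigma).$$

When a bit is appended to $\sigma$, only the factor $q_W$ with $W=W(\sigma)$ changes, and $q_W(\sigma0)+q_W(\sigma1)=q_W(\sigma)$. Hence $g_j$ is a martingale.

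Suppose $P\in\mathcal F$ and $f\in X_i$ for all $i\in P$. Let $D$ index the $c_i$ that are alive on $f$, and take the largest $j$ with $D\in\mathcal F_j$. Then $j\ge1$ and $g_j$ is alive on $f$.

Put $\ell_W=-\log q_W(f|N)\ge0$ and $\ell=\sum_{W\subseteq D}\ell_W$, where $W$ ranges over $\mathcal F_j$. Sets $W\not\subseteq D$ occur only finitely often along $f$. Therefore

$$N-\log g_j(f|N)=\ell+O(1).$$

If $\ell>0$, the numbers $\ell_W/\ell$ for $W\subseteq D$ form a probability distribution. Since $D\notin\mathcal F_{j+1}$, some $i\in P$ satisfies

$$\rho\ell\ \le\sum_{W\ni i}\ell_W\ \le\sum_{W\ni i}\bigl(\log n-\log q_{i,W}(f|N)\bigr)\ \le\ 2^n\log n+N-\log c_i(f|N).$$

The last inequality holds because $N-\log c_i(f|N)$ is the sum of the nonnegative terms $-\log p_i(f|x,f(x))$ for $x<N$, and each term is used at most once.

The index $i$ may depend on $N$, but $P$ is finite and all its martingales have loss rate at most $s$. Hence $g_j$ has loss rate at most $s/\rho\le t$ on $f$. ☒

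For example, if the pairwise unions of three sets belong to $\mathcal D_s$ with $0<s<1/2$, then their whole union belongs to $\mathcal D_{2s}$. The factor 2 cannot be lowered.

Taking $t=s$ shows that $\mathcal D_0$ has the covering law of category, while every $\mathcal D_s$ with $0<s<1$ has the covering law of measure. The proof of Theorem 7 therefore applies with any of the latter families in place of $\mathcal N$.

## 7 Directions for Further Research

Our results do not separate $\mathcal M$, $NV'$ and $\mathcal D_0$. All three obey the matching law exactly, and we do not know whether any two are dual. If a triality theorem holds for partial algorithms without closing under unions, these families are natural candidates, with strong dimension zero taking the place of measure zero.

It would also be interesting to find a natural identification type dual to $\mathcal N$. By Theorem 6 and Corollary 10, such a type could obey neither Pitt's law nor any nontrivial implication between finite unions.
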